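# Logarithmic redundancy for resilient high-rise water networks of identical rated pumps

Claude

*Autonomous unpublished manuscript*

## Abstract

A water distribution network is $K$-resilient if it meets its demand after any $K$ pump failures. We determine the order of the redundancy that this requires when the layout is arbitrary. The pumps are identical, never exceed their rated flow or head, and let water pass when stopped. Redundancy is the number of spare pumps plus the number of standby valves, which are closed in regular operation. All other components are passive and are not counted. Consider a building whose $N$ pressure zones each need one rated flow and lie one rated head apart. Every resilient tree-shaped layout needs at least $N$ spare pumps. With loops, the minimum redundancy is $\Theta(K\log N)$ for $1\le K\le\ln N$. For one failure, $\lceil\log_2N\rceil+1$ spare pumps suffice without standby valves. The constructions assume lossless pipes and valves, and they extend to all integral demands and heads. The lower bound also holds with friction, arbitrary passive monotone components and continuous speed control.

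**Keywords** Water supply · Network · Resilience · Redundancy · Pump system · Lower bound

## 1 Introduction

The usual way to protect the water supply of a high-rise building is to give each booster station its own spare pumps. Altherr et al. (2019) observed that a decentralized layout can manage with fewer, because a pump may stand in for one at another location. They computed cost optimal $K$-resilient trees with up to seven pressure zones.

Their work raises the question of how far this sharing can go. The obstacle is hydraulic. A spare pump that is connected to many branches pressurizes all of them, and not only the damaged one. Operated valves at every pressure zone remove the obstacle, but the number of additional active components then remains linear.

As a first contribution, we show that logarithmically many additional active components suffice. The idea is to steer pressure by *stopping intact pumps*. A spare pump creates surplus head, which travels through the running pumps to the failure. At each branching, one stopped pump absorbs the surplus on the wrong side. The spare pump that covers for it can be shared by all branchings at the same head.

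The second contribution is a matching lower bound over all topologies. We sort the pressures of all failure scenarios at every node and bound the capacity wasted by each sorted pressure vector. Adding these bounds gives a harmonic sum.

Table 1 summarizes the results. For example, with $N=64$ and $K=1$, the best tree has 64 spare pumps, whereas a looped network needs at most 7.

**Table 1** Spare pumps $S$ and standby valves $V$ for the uniform building with $N$ zones, in the model of Sect. 3. The upper bounds assume lossless pipes and valves.

| Networks | Bound | Statement |
|---|---|---|
| Trees, $K\ge1$ | $S\ge N$ | Proposition 1 |
| Loops, $K=1$, $V=0$ | $S\le\lceil\log_2N\rceil+1$ | Theorem 1 |
| Loops, $V=0$ | $S=O(K^2\log N)$ | Theorem 1 |
| Loops | $S+V=O(K\log N+K^2)$ | Theorem 1 |
| All, if $K(V+1)\le N^{2/5}$ | $S\ge(1-o(1))K\ln\frac{N}{K(V+1)}$ | Theorem 2 |

Section 2 reviews related work. Section 3 introduces the model and treats trees. The constructions follow in Sect. 4 and the lower bound in Sect. 5. Section 6 discusses limitations and open questions.

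## 2 Related work

*Resilient water networks* Todini (2000) measures resilience by surplus head. Altherr et al. (2019) optimize layout, design and operation against worst-case pump failures. We adopt their notion of resilience, including the option of stopping intact pumps, and require the full demand during an outage. Müller et al. (2021) optimize and experimentally validate parallel, series-parallel and decentralized booster stations. Both optimization studies treat individual instances within prescribed classes of layouts. We are not aware of earlier matching bounds on pump redundancy over all layouts.

*Redundancy in other systems* Moore and Shannon (1956) study reliable relay networks, and Jensen (1970) optimizes redundancy in series-parallel-series networks. Fault-tolerant architectures with few spares are considered by Hayes (1976), Bruck et al. (1993) and Tang et al. (2016). In those architectures an unwanted connection can be left unused. A pipe or a check valve transmits pressure whether or not this is wanted, which is the source of our logarithm.

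*Tools* We use the theorem of Tellegen (1952), the convex description of monotone networks (Rockafellar 1984), and the submodularity of convex functions of potential differences (Murota 2003). Lemma 1 is the standard probabilistic construction of a concentrator, going back to Pinsker (1973). Anti-isolation lemmas bound the number of targets that small cuts can single out, see Pilipczuk and Wahlström (2018). They motivated our lower bound, but its proof does not use them.

## 3 Problem statement and model formulation

A building has zones $v\in[N]:=\{1,\dots,N\}$ with volume flow demands $D_v$ and required heads $H_v$. These are positive integers, measured in units of the rated flow and head of one pump. The total demand is $Q=\sum_vD_v$. The *uniform building* has $D_v=1$ and $H_v=v$.

A network is a finite directed graph $(\mathcal V,\mathcal A)$ whose nodes include the water main $0$ and the zones. For $x\in\mathbb R^{\mathcal V}$ and an arc $a=(u,u')$ we write $\nabla_ax=x(u')-x(u)$. We also write $t^+=\max\{t,0\}$.

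A *state* consists of flows $q\in\mathbb R^{\mathcal A}$ and heads $\pi\in\mathbb R^{\mathcal V}$ with $\pi(0)=0$. Each zone $v$ has net inflow $D_v$ and head $\pi(v)\ge H_v$. Flow is conserved at all other nodes except $0$, and each arc obeys one of the laws below.

### 3.1 Modeling of pumps

A pump $e$ may operate at any point with
$$0\le q_e\le1,\qquad 0\le h_e:=\nabla_e\pi\le1 .$$
Thus it can be slowed down, but not overloaded. This is a variable speed version of the pump type in Proposition 2 of Altherr et al. (2019). A stopped or failed pump has $h_e=0$. We say that a pump *runs* if $q_e=h_e=1$.

### 3.2 Modeling of pipes and valves

For the other arcs, let $\Delta_a=-\nabla_a\pi$ be the head loss. A *passive arc* has a convex function $g_a:\mathbb R\to[0,\infty]$ with $g_a(0)=0$, and $q_a$ must be a subgradient of $g_a$ at $\Delta_a$. Hence
$$q_a(\Delta-\Delta_a)\le g_a(\Delta)-g_a(\Delta_a)\quad\text{for all }\Delta,\qquad g_a(\Delta_a)\le q_a\Delta_a. \tag{1}$$

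This covers lossless pipes, Darcy-Weisbach friction, orifices and check valves. A lossless check valve has $g_a=0$ on $(-\infty,0]$ and $g_a=\infty$ elsewhere. Its downstream head is at least its upstream head, with equality when it carries flow. Bypasses and non-return valves of pumps are modeled as additional arcs.

A *standby valve* may be opened, closed or throttled at will, subject only to $q_a\Delta_a\ge0$.

### 3.3 Resilience and redundancy

A network is *$K$-resilient* if the following two conditions hold.

- It has a *regular state*, in which no standby valve carries flow.
- For each set $F$ of at most $K$ pumps, it has a state with $h_e=0$ for all $e\in F$.

Let $n$ be the number of pumps and $V$ the number of standby valves. Put $n_0=\sum_vD_vH_v$ and $S=n-n_0$.

Flow conservation gives Tellegen's identity $\sum_aq_a\nabla_ax=\sum_vD_v(x(v)-x(0))$ for all $x$. Define the *waste* of a pump by $w_e=1-q_eh_e$ and that of any other arc by $w_a=q_a\Delta_a$. Then every state satisfies
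$$\sum_{a\in\mathcal A}w_a+\sum_{v\in[N]}D_v\,(\pi(v)-H_v)=S, \tag{2}$$
and all terms are nonnegative.

So $n_0$ pumps are necessary. Without failures and friction they also suffice: use $H_v$ pumps in series for each unit of demand of zone $v$. We therefore call $S$ the number of *spare pumps*.

### 3.4 Tree-shaped layouts

A tree-shaped layout in the sense of Altherr et al. (2019) is an arborescence on $\{0\}\cup[N]$. Each of its connections carries a series of groups of parallel pumps. We allow any number and size of groups, and any valves on the connections and their bypasses.

**Proposition 1** *For $K\ge1$, every $K$-resilient tree-shaped layout of the uniform building has $S\ge N$.*

***Proof*** A connection that supplies $f$ zones carries the flow $f$. A group on it raises the head only if it has at least $f$ intact pumps, since otherwise some water passes a failed pump or a bypass.

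Call a group *full* if it has $f+r$ pumps with $r\ge0$, and call $r$ its reserve. The path to zone $v$ contains $v+s_v$ full groups for some $s_v\ge0$. Summing over the zones shows that $S$ is at least $\sum_vs_v$ plus the sum of all reserves.

Let $v$ be the highest zone with $s_v=0$, or $v=0$ if there is none. All $v$ full groups on its path need a positive reserve. Thus $S\ge(N-v)+v$. □

For $K=1$ and no friction, a single riser with one spare pump per zone attains this bound.

## 4 Constructing resilient topologies

In this section all pipes, check valves and open standby valves are lossless. A *string* is a series connection of pumps, joined to each other and to its end points by check valves. The *nominal head* of a node is its head in regular operation. A pump of *level* $t$ lifts water from nominal head $t-1$ to $t$.

**Theorem 1** *Let a building with integral demands and heads and $Q\ge2$ be given, and let $K\ge1$. With lossless pipes and valves, there are $K$-resilient networks with*

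*(a) $V=0$ and $S\le\lceil\log_2Q\rceil+1$, if $K=1$;*

*(b) $V=0$ and $S=O(K^2\log Q)$;*

*(c) $S+V=O(K\log Q+K^2)$.*

*The implied constants are absolute. In every failure scenario, exactly $n_0$ pumps run and all others are stopped or failed.*

In the states constructed below, each pump runs or has zero head, no power is dissipated, and each zone receives exactly its required head. The last assertion therefore follows from (2).

### 4.1 A single failure

***Proof of Theorem 1(a)*** Number the units of demand $j=1,\dots,Q$ by nonincreasing required head $H(j)$. Supply unit $j$ by a string $e_{j,1},\dots,e_{j,H(j)}$ from the main. Let $L=\lceil\log_2Q\rceil$, and add the following components, all connected by check valves.

- A spare pump $e_{1,0}$ draws from the main and feeds the inlet of $e_{1,1}$.
- For $t\in[L]$ and $i\le2^{t-1}$, the outlet of $e_{i,t-1}$ also feeds the inlet of $e_{i+2^{t-1},t}$, if that pump exists.
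- For $t\in[L]$, a spare pump $y_t$ is fed by all outlets of pumps $e_{j,t-1}$ with $j>2^{t-1}$, or by the main if $t=1$. It feeds every string just behind its pump of level $t$.

In regular operation the $L+1$ spare pumps are stopped, so their failure is harmless. Suppose that $e_{j,t}$ fails. If $j>2^t$, then $y_t$ replaces it directly.

Otherwise put $j_s=1+((j-1)\bmod 2^s)$, so that $j_0=1$ and $j_t=j$. The pumps $e_{j_s,s}$ with $0\le s\le t$ exist because $j_s\le j$, and they form a path. Send one unit along this path and run all its pumps except the failed last one. Behind $e_{1,0}$ the heads on the path exceed their nominal values by one. Behind the failed pump they are nominal again.

Consider a level $s\in[t]$, and let $i=j_{s-1}$ and $i'=i+2^{s-1}$. If $e_{i',s}$ does not exist, the surplus head affects no other pump of this level. If it exists, the inlets of both $e_{i,s}$ and $e_{i',s}$ have head $s$. One of these pumps lies on the path. Stop the other. Its outlet then has the nominal head $s$, so the surplus spreads no further.

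The unit arriving on string $i'$ is now blocked. Lift it by $y_s$ and deliver it behind the stopped pump. This is possible because the only outlet of level $s-1$ with surplus head is that of string $i\le2^{s-1}$, which does not feed $y_s$. All other pumps keep their regular operation. □

### 4.2 The core network for several failures

For $K>1$ we need disjoint paths to any $K$ damaged strings.

**Lemma 1** *For integers $k\ge1$ and $p\ge60k$, there is a bipartite graph with $p$ parents and $4p$ children in which every parent has at most 12 neighbors and any set of at most $k$ children can be matched to distinct parents.*

***Proof*** Take the union of three independent, uniformly random assignments of the children that give four children to each parent. If Hall's condition fails, the neighbors of some $i\le k$ children lie in a set of $i$ parents. This has probability at most
$$\sum_{i=1}^k\binom{4p}{i}\binom pi\Big(\frac ip\Big)^{3i}\le\sum_{i=1}^k\Big(\frac{4\mathrm e^2i}{p}\Big)^i<1 .\qquad\square$$

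The lemma remains true with fewer children.

By at most doubling $K$, assume that it is a power of two. Let $R=\lceil18\ln Q\rceil$ and $T=(2R+1)K$. We use *headers* $b_0=0,b_1,\dots,b_T$, where $b_t$ has head $t$ in all states. A zone with $H_v\le T$ draws from $b_{H_v}$. The other units of demand are called *long*, and $u_0$ is their number.

A *relay of stage $s$* is a string of $2K$ pumps from $b_{sK}$ to $b_{(s+2)K}$. The inlet of its $i$th pump is fed from $b_{sK+i-1}$ through a check valve. The outlet of its $K$th pump is its *tap*.

Set $p_0=60K$. For $r=0,1,\dots$, perform the following round as long as $u_r\ge960K$.

1. Install $p_r$ *node relays* of stage $2r$.
2. Choose $p_r$ long units not chosen before. Give each a *line*, that is, a string of $H_v-(2r+2)K$ pumps from $b_{(2r+2)K}$ to its zone $v$.
3. Put $u_{r+1}=u_r-p_r$ and $p_{r+1}=\min\{3p_r,\lfloor u_{r+1}/16\rfloor\}$.
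4. Apply Lemma 1 with $k=K$. The parents are the node relays of this round. The children are the new lines and the node relays of the next round, if it takes place.
5. For each edge, install an *edge relay* of stage $2r+1$. Through check valves, the tap of the parent feeds its inlet, and its tap feeds the inlet of the child.

In each round, $60K\le p_r\le u_r/16$. The number $p_r$ triples for at most $\ln Q$ rounds. Afterwards $p_r=\lfloor u_r/16\rfloor\ge u_r/17$, which leaves at most $17\ln Q$ rounds. Hence there are at most $R$ rounds, and all headers used exist.

Each node relay of round $0$ is also fed by its own *booster*, a string of $K$ pumps from the main. Each of the fewer than $960K$ remaining long units gets a string of $H_v-T+K$ pumps from $b_T$, which tolerates $K$ failures by itself.

Let $Q_t$ be the total demand of the zones with $H_v\ge t$. Each level in $((2r+1)K,(2r+2)K]$ contains $u_0-u_r$ line pumps and at most $13p_r\le u_r$ relay pumps. Each of the next $K$ levels contains $u_0-u_{r+1}$ line pumps and at most $15p_r\le u_{r+1}$ relay pumps. The remaining levels up to $T$ contain only the first node relays or only lines.

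So every level $t\le T$ has at most $u_0\le Q_t$ such pumps. We fill it up to $Q_t$ with parallel *riser pumps* from $b_{t-1}$ to $b_t$, each with a check valve. The resulting *core network* has at most $n_0+1020K^2$ pumps. In regular operation all relay, line and riser pumps run, and the boosters are stopped.

### 4.3 Rescheduling the core network

A *lift* of length $t'-t$ is an auxiliary transport of one unit from $b_t$ to $b_{t'}$, where $t<t'$.

**Lemma 2** *After $k\le K$ pump failures, the core network has a state if the following lifts are provided:*

*(i) for each $s$, at most $12K$ lifts starting at $b_{sK}$, whose lengths are powers of two not exceeding $K$ and sum to at most $24K$;*

*(ii) at most $k$ further lifts of length at most $2K$.*

***Proof*** Go through the rounds backwards. In each round, match the damaged lines and the node relays already selected in the next round to distinct parents. There are never more than $K$ such children. This yields disjoint paths, one for each damaged line. A path $P$ consists of a booster, the first halves of some relays, and the line.

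Let $f_P\ge1$ be the number of failed pumps on $P$ outside its booster. The booster has at most $K-f_P$ failed pumps, so it can generate the head $f_P$. Send one unit along $P$ and run all intact pumps behind the booster. At every point behind the booster, the surplus head equals the number of failed pumps still ahead. The zone thus receives exactly its required head.

Surplus head can leave $P$ only at taps. The tap of an edge relay feeds its own second half and the next member of $P$. The tap of a node relay feeds its own second half, the next member of $P$, and at most 11 other edge relays. These lie on no path, since their only parent lies on $P$. So at each stage, the surplus of $P$ reaches at most 12 halves of relays outside $P$.

Let $\ell_P$ be $f_P$ rounded up to a power of two. In each of these halves, stop the first $\ell_P$ pumps and replace them by a lift. The rest of the relay draws from the header at the end of the stopped stretch. Since $\ell_P\le K$ and $\sum_P\ell_P\le2K$, these lifts satisfy (i).

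Next, stop completely each damaged relay outside the paths and each damaged second half of a relay on a path. Replace each of them, and each failed riser pump, by one lift. This lift supersedes any shorter one introduced for the same relay. These lifts satisfy (ii).

It remains to verify that we have a state. Give both ends of a pump in a stopped stretch the larger of its nominal inlet head and the head at the start of the stretch. As $\ell_P\ge f_P$, no surplus remains at the end of the stretch or at a tap outside the paths. Hence all check valve conditions hold.

A stopped stretch in a relay begins at its inlet or at a tap on a path, so no flow needs to enter it. Flow is therefore conserved outside the headers. Counting the lifts, each level $t$ is crossed by exactly $Q_t$ units, so the headers are balanced as well. □

### 4.4 Providing the lifts

***Proof of Theorem 1(b) and (c)*** For (b), add $14K$ riser pumps at each level $t\le T$. At most $13K$ lifts cross a level, and at most $K$ of the new pumps fail. We obtain $S\le14KT+1020K^2=O(K^2\log Q)$.

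For (c), install a row of $32K$ pumps for each $s\le2R$. The inlet of each pump is fed from $b_{sK}$ through a check valve. The outlet of the $j$th pump has a standby valve to the inlet of the next pump. It also has a standby valve to $b_{sK+\ell}$ for each power of two $\ell\le K$ that divides $j$. A row thus has at most $96K$ standby valves.

Assign consecutive blocks of the row to the lifts of type (i), in order of nonincreasing length. A block of length $\ell$ then ends at a multiple of $\ell$, so it can be connected to the correct header. If a block contains a failed pump, leave it unused and treat its lift as one of type (ii). At most $K$ lifts of type (ii) arise in total.

For these lifts, install $K$ strings of $3K$ pumps. Each can generate any integral head up to $2K$ despite the failures. Their ends must be connected to at most $2K$ distinct headers.

To this end, apply Lemma 1 with $k=2K$ repeatedly, with the headers as the first children and standby valves as edges. Each application reduces $p$ nodes to $\lceil p/4\rceil$, and we stop when at most $480K$ nodes remain. This takes $O(T)$ valves, and any $2K$ headers can be joined to the last layer by disjoint paths. Finally, connect both ends of each string to every node of the last layer by $O(K^2)$ standby valves.

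All standby valves are closed in regular operation, and $S+V=O(RK+K^2)$. □

## 5 A lower bound for arbitrary topologies

**Theorem 2** *For every $\varepsilon>0$ and all sufficiently large $N$, the following holds in the model of Sect. 3. If a network for the uniform building is $K$-resilient, with $K\ge1$ and $K(V+1)\le N^{2/5}$, then*
$$S\ge(1-\varepsilon)\,K\ln\frac{N}{K(V+1)} .$$

We fix such a network and a regular state $(q^0,\pi^0)$ with pump heads $h^0$ and wastes $w^0$. The end nodes of standby valves are called *valve ends*.

### 5.1 The waste of a head vector

Let $\hat{\mathcal A}$ consist of $\mathcal A$ and a virtual arc $(0,v)$ for each zone. Define convex functions $c_a\ge0$ by
$$c_a(t)=\begin{cases}1-t,\quad t\in[0,1],&\text{for a pump},\\ g_a(-t)&\text{for a passive arc},\\ 0&\text{for a standby valve},\\ t-v,\quad t\ge v,&\text{for the virtual arc }(0,v),\end{cases}$$
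with value $\infty$ outside the stated ranges.

For $x\in\mathbb R^{\mathcal V}$ with $x(0)=0$, let $W(x)=\sum_{a\in\hat{\mathcal A}}c_a(\nabla_ax)$. We call $x$ *admissible* if $W(x)<\infty$. By (1), (2) and the pump law, every state and every admissible $x$ satisfy
$$W(\pi)\le S,\qquad q_a\nabla_a(\pi-x)\le c_a(\nabla_ax)\quad\text{on pumps and passive arcs}. \tag{3}$$
For the regular state, the second inequality also holds on standby valves. Minima and maxima of vectors are taken nodewise.

**Lemma 3** *Let $x,y,x^1,\dots,x^m$ be admissible.*

*(a) We have $W(\min\{x,y\})+W(\max\{x,y\})\le W(x)+W(y)$. Consequently, sorting $x^1,\dots,x^m$ at every node does not increase $\sum_jW(x^j)$.*

*(b) If at each node at most $r$ of the $x^j$ exceed $y$, then*
$$\sum_{j=1}^m\sum_{a\in\hat{\mathcal A}}\big(c_a(\nabla_a\min\{x^j,y\})-c_a(\nabla_ax^j)\big)^+\le r\,W(y).$$
*The same holds for the maximum if at each node at most $r$ of the $x^j$ are below $y$.*

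***Proof*** (a) The numbers $\nabla_a\min\{x,y\}$ and $\nabla_a\max\{x,y\}$ lie between $\nabla_ax$ and $\nabla_ay$ and have the same sum as these. Convexity gives the inequality. Sorting can be carried out by a fixed sequence of such exchanges.

(b) Fix $a$ and consider the indices $j$ with a positive term. By convexity,
$$c_a(\nabla_ax^j)<c_a(\nabla_a\min\{x^j,y\})\le c_a(\nabla_ay).$$
The set $\{t:c_a(t)<c_a(\nabla_ay)\}$ is an interval that excludes $\nabla_ay$. So $\nabla_a(x^j-y)$ has the same sign for all these $j$, and $x^j-y$ takes its larger value at the same end of $a$.

This value is positive, since otherwise the minimum would agree with $x^j$ at both ends. Thus there are at most $r$ such indices, and each contributes at most $c_a(\nabla_ay)$. The case of the maximum is symmetric. □

### 5.2 Deviations from regular operation

A head vector of small waste is close to $\pi^0$ at most pumps. To make this precise, let $d_e(x)$ be the larger value of $|x-\pi^0|$ at the two ends of pump $e$.

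**Lemma 4** *There are weights $0\le\kappa_e\le q_e^0h_e^0$ with $\sum_e(1-\kappa_e)=S$ such that every admissible $x$ satisfies*
$$\kappa_ed_e(x)\le W(x)\quad\text{for each pump }e,\qquad\sum_e\kappa_ed_e(x)\le N\,W(x).$$
*Moreover, at most $N\lambda+2S$ pumps have both of their regular end heads in a given interval of length $\lambda$.*

***Proof*** Decompose $q^0$ into cycles and simple paths from the main to the zones, all following the direction of flow. Let path $P$ have weight $\mu_P$ and end in zone $v_P$. Along $P$, the head $\pi^0$ rises only at pumps, so $R_P:=\sum_{e\in P}h_e^0\ge v_P$. Put
$$\kappa_e=\sum_{P\ni e}\mu_P\,\frac{h^0_e\,v_P}{R_P}.$$
Then $\kappa_e\le q^0_eh^0_e$ and $\sum_e\kappa_e=\sum_P\mu_Pv_P=n_0$.

Let $\rho_P$ be the sum of all decreases of $x-\pi^0$ along $P$, plus $x(v_P)-v_P$. By (3), $\sum_P\mu_P\rho_P\le W(x)$. The function $x-\pi^0$ is zero at the main and at most $x(v_P)-v_P$ at the end of $P$. Hence $|x-\pi^0|\le\rho_P$ on $P$. The factors $h_e^0v_P/R_P$ are at most one and sum to $v_P\le N$ along $P$. This gives both inequalities.

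For the last claim, consider the pumps with both end heads in the interval. Their total head on $P$ is at most $\lambda$ plus the head losses on $P$. By (2), their weights $\kappa_e$ sum to at most $N\lambda+S$. Their number exceeds this sum by at most $S$. □

### 5.3 Comparison with a failure scenario

Let $(q,\pi)$ be a state for the failure set $F$, and let $z=q-q^0$. Since $z$ is a circulation,
$$\sum_{a\in\mathcal A}z_a\nabla_af=0\qquad\text{for all }f\in\mathbb R^{\mathcal V}. \tag{4}$$

**Lemma 5** *(a) We have $\sum_{a\in\mathcal A}|z_a\nabla_a\pi|\le2S$. For admissible $y$, the sum of $(z_a\nabla_a(\pi-y))^+$ over all pumps and passive arcs is at most $2W(y)+S$.*

*(b) Let $x$ be admissible and equal to $\pi$ at all valve ends. Let $\theta\in[0,1]^{\mathcal A}$ vanish on standby valves. Then*
$$\sum_{e\in F}\theta_eq_e^0\nabla_ex+\sum_{a\in\mathcal A}\theta_az_a\nabla_ax\le\sum_{a\in\mathcal A}\theta_aw_a^0+\sum_{a\in\hat{\mathcal A}}\big(c_a(\nabla_ax)-c_a(\nabla_a\pi)\big)^+ .$$

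***Proof*** We omit the arc index.

(a) Every arc has $z\nabla\pi\le w^0$. For a pump, $(q-q^0)h\le1-q^0\le w^0$. For a passive arc, (1) gives $q^0\Delta\le w^0+g(\Delta)\le w^0+q\Delta$. For a standby valve, $z\nabla\pi=-q\Delta\le0$. The first claim now follows from (2) and (4).

For the second claim, write
$$z\nabla(\pi-y)=q\nabla(\pi-y)+q^0\nabla(\pi^0-\pi)+q^0\nabla(y-\pi^0).$$
By (3), the positive parts of the first two terms sum to at most $W(y)$ and $S$, respectively. By Tellegen's identity and (3), those of the third sum to
$$\sum_{a\in\mathcal A}\big(q^0_a\nabla_a(\pi^0-y)\big)^++\sum_{v\in[N]}\big(y(v)-\pi^0(v)\big)\le W(y).$$

(b) Put $\tau=q\nabla(\pi-x)+\theta z\nabla x$. By Tellegen's identity,
$$\sum_a\theta_az_a\nabla_ax=\sum_a\tau_a+\sum_{v\in[N]}\big(x(v)-\pi(v)\big).$$
The last sum is covered by the virtual arcs. On standby valves, $\tau=0$.

On a pump, $0\le\nabla x\le1$ yields
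$$\tau\le(h-\nabla x)^++\theta(1-q^0)\le\big(c(\nabla x)-c(\nabla\pi)\big)^++\theta w^0.$$
On a failed pump, $h=0$ yields the stronger bound $\tau\le-\theta q^0\nabla x$.

On a passive arc, let $\bar\Delta=-\nabla x$. Applying (1) to both states gives
$$\begin{aligned}\tau&=(1-\theta)\,q(\bar\Delta-\Delta)+\theta\,(q^0\bar\Delta-q\Delta)\\&\le(1-\theta)\big(g(\bar\Delta)-g(\Delta)\big)+\theta\big(w^0+g(\bar\Delta)-g(\Delta)\big)\\&=c(\nabla x)-c(\nabla\pi)+\theta w^0.\end{aligned}$$
Summation proves the claim. □

### 5.4 The harmonic sum

We clip each scenario to the range of heads that is common among all scenarios. Near a typical failed pump, the clipped heads look as if the pump were still working. Lemma 5 shows that the clipping must then create waste, and Lemma 3 charges this waste to the sorted head vectors.

***Proof of Theorem 2*** Write $L=\ln N$ and $Z=K(V+1)$. We may assume $S\le KL$. All asymptotic statements refer to $N\to\infty$ and are uniform over the networks considered.

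*Step 1: Sorting.* Choose $m=\lfloor n/K\rfloor\ge N^2/(2K)$ disjoint sets $F_1,\dots,F_m$ of $K$ pumps, with corresponding states $(q^j,\pi^j)$. Sorting the $\pi^j$ at every node gives $\pi^{(1)}\le\dots\le\pi^{(m)}$. Let
$$I=\Big\lfloor\frac{m}{(V+1)L^2}\Big\rfloor\ge\frac{N^2}{4ZL^2}.$$
For $i\le2I$ define
$$\alpha_i=\min\{\pi^{(i)},\pi^0\},\qquad\beta_i=\max\{\pi^{(m+1-i)},\pi^0\},\qquad B_i=W(\alpha_i)+W(\beta_i).$$
Since $4I\le m$, Lemma 3(a) and (3) give
$$\sum_{i=1}^{2I}B_i\le(m+4I)S=(1+o(1))\,mS. \tag{5}$$

In particular, some $i^*\in(I,2I]$ has $B_{i^*}\le2mS/I\le4ZL^3$. Put $y=\alpha_{i^*}$. Then
$$W(y)+S=o(\sqrt N). \tag{6}$$

*Step 2: Discarding few scenarios.* Let $J_j\subseteq\mathbb R$ be the union of the intervals $[\pi^0(u),\pi^0(u')]$ over the pumps $(u,u')\in F_j$. The sets $F_j$ are disjoint. By Lemma 4, a given real number is therefore within distance $\sqrt N$ of $J_j$ for at most
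$$\nu:=N(2\sqrt N+2)+2S=O(N^{3/2})$$
indices $j$.

Call $j$ *good* if every valve end $u$ satisfies
$$y(u)\le\pi^j(u)\le\beta_{i^*}(u)\qquad\text{and}\qquad\operatorname{dist}(y(u),J_j)\ge\sqrt N .$$
At most $2V(4I+\nu)=o(m)$ indices are not good.

*Step 3: Localizing the failures.* For good $j$, let $z^j=q^j-q^0$ and define the node function
$$\psi^j=\Big(1-\frac{(\pi^j-y)^++\operatorname{dist}(\pi^j,J_j)}{\sqrt N}\Big)^+ .$$
If $\psi^j(u)>0$, then $\pi^j(u)<y(u)$ or $\operatorname{dist}(y(u),J_j)<\sqrt N$. So $\psi^j$ vanishes at all valve ends, and every node $u$ satisfies
$$\sum_{j\text{ good}}\psi^j(u)\le2I+\nu. \tag{7}$$

The positive part is nondecreasing and 1-Lipschitz, and the distance function is 1-Lipschitz. Hence each pump or passive arc satisfies
$$(-z^j_a\nabla_a\psi^j)^+\le\frac{(z_a^j\nabla_a(\pi^j-y))^++|z_a^j\nabla_a\pi^j|}{\sqrt N}.$$
On standby valves the left-hand side is zero. By (4), Lemma 5(a) and (6),
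$$\sum_{a\in\mathcal A}|z_a^j\nabla_a\psi^j|\le\frac{4W(y)+6S}{\sqrt N}=o(1). \tag{8}$$

*Step 4: Clipping.* Fix $i\le I$ and put $x^j=\max\{\min\{\pi^j,\beta_i\},\alpha_i\}$. This vector is admissible. For good $j$ it equals $\pi^j$ at all valve ends, because $\alpha_i\le y$ and $\beta_{i^*}\le\beta_i$. Two applications of Lemma 3(b) give
$$\sum_{j=1}^m\sum_{a\in\hat{\mathcal A}}\big(c_a(\nabla_ax^j)-c_a(\nabla_a\pi^j)\big)^+\le(i-1)B_i. \tag{9}$$

Let $\chi_j(t)$ be the length of $J_j\cap(-\infty,t]$. This function is nondecreasing and 1-Lipschitz, with values in $[0,K]$. For good $j$ and $a=(u,u')$, set
$$\theta_a^j=\psi^j(u)\,\frac{\nabla_a\chi_j(x^j)}{\nabla_ax^j}\in[0,\psi^j(u)],$$
and set $\theta_a^j=0$ if the denominator vanishes. Applying (4) to the product $\psi^j\chi_j(x^j)$ and using (8), we find
$$\sum_a\theta^j_az^j_a\nabla_ax^j=-\sum_{a=(u,u')}\chi_j(x^j(u'))\,z_a^j\nabla_a\psi^j\ge-o(K).$$
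Moreover, (2) and (7) give
$$\sum_{j\text{ good}}\sum_a\theta_a^jw_a^0\le S(2I+\nu)=o(mK).$$

For $e\in F_j$ write $G_e=\theta^j_eq_e^0\nabla_ex^j\ge0$. Summing Lemma 5(b) over the good indices and using (9) now yields
$$\sum_{j\text{ good}}\sum_{e\in F_j}G_e\le(i-1)B_i+o(mK). \tag{10}$$

*Step 5: The contribution of a failed pump.* Let $j$ be good and $e=(u,u')\in F_j$. We have $\nabla_e\chi_j(\pi^0)=h_e^0$ and $\alpha_i\le x^j\le\beta_i$. Therefore
$$1\ge\nabla_e\chi_j(x^j)\ge h_e^0-d_e(\alpha_i)-d_e(\beta_i).$$
Since $\pi^0(u)\in J_j$, we also have $1-\psi^j(u)\le(2d_e(\pi^j)+d_e(y))/\sqrt N$. Thus $G_e=q_e^0\,\psi^j(u)\,\nabla_e\chi_j(x^j)$ is at least $(\kappa_e-\xi_e)^+$, where
$$\xi_e=d_e(\alpha_i)+d_e(\beta_i)+\frac{2d_e(\pi^j)+d_e(y)}{\sqrt N}.$$

As $0\le\kappa_e\le1$, it follows that
$$G_e\ge\kappa_e(\kappa_e-\xi_e)\ge1-2(1-\kappa_e)-\kappa_e\xi_e .$$
By Lemma 4 and (6), the left-hand side of (10) is at least
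$$(1-o(1))\,mK-2S-NB_i-mK\,\frac{2S+W(y)}{\sqrt N}=(1-o(1))\,mK-NB_i .$$

*Step 6: Summation.* We have shown that, uniformly for $i\le I$,
$$B_i\ge(1-o(1))\,\frac{mK}{N+i-1}.$$
Together with (5), this gives
$$S\ge(1-o(1))\,K\sum_{i=1}^I\frac1{N+i-1}\ge(1-o(1))\,K\ln\frac IN .$$
Finally, $\ln(I/N)\ge\ln(N/Z)-\ln(4L^2)=(1-o(1))\ln(N/Z)$. □

**Corollary 1** *In the model of Sect. 3, for $1\le K\le\ln N$, the minimum of $S+V$ over all $K$-resilient networks for the uniform building is $\Theta(K\log N)$.*

***Proof*** The upper bound is Theorem 1(c). If $S+V\le K\ln N$, then $K(V+1)=O(\ln^3N)$, and Theorem 2 gives $S\ge(1-o(1))K\ln N$. □

## 6 Conclusion

For identical rated pumps, the restriction to trees increases the required redundancy exponentially. Trees need at least $N$ spare pumps in the uniform building, while the optimum over all layouts is $\Theta(K\log N)$ spare pumps and standby valves for $K\le\ln N$. For one failure and no standby valves, the optimum lies between $(1-o(1))\ln N$ and $\lceil\log_2N\rceil+1$. The constructed networks use the minimum hydraulic power even during an outage.

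The constructions apply to any pump type that can run at its rated point and passes water when stopped. They neglect friction and the cost of pipes and check valves. Both lower bounds assume that the full demand must be met and that no pump is overloaded. Theorem 2 also excludes operated valves that carry flow in regular operation, including valves that isolate a normally running pump.

Two questions remain open. Without standby valves, our bounds differ by a factor of order $K$. It is also unknown whether a small number of normally open valves can remove the logarithm.
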